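\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\tn}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Local Limit Theorems in Total Variation for Periodograms and Rectangular Sums Under Rho-Prime Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a strictly stationary, $\rho'$-mixing field on $\Z^d$ with finite second moments, observed on a box of $V$ sites whose sides all tend to infinity. No mixing rate is assumed. At almost every frequency where the spectral density is positive, and for every $A>0$, the normalized Fourier transform of the centered field lies within $V^{-A}$ of an exactly Gaussian variable with probability tending to one. At such frequencies the periodogram, rounded to any polynomial precision, approaches the rounded exponential law in total variation. For real fields with positive spectral density, every $A<1/2$ is attained at every frequency outside $\{-\pi,0,\pi\}^d$, and $1/2$ cannot be exceeded in general. For $\Z^r$-valued fields with nonsingular limiting covariance, the rectangular sums satisfy the local limit theorem in total variation if and only if their characteristic functions tend to zero off $2\pi\Z^r$.
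\end{abstract}

\section{Introduction}
This section gives the background and notation, states the results, and lists the tools borrowed from the literature.

\subsection{Historical Introduction}
Rosenblatt's limit theorems for spectral estimates \cite{Ros} combine a mixing condition with summability of cumulants. It later emerged that, under interlaced mixing conditions, central limit theorems require neither cumulant conditions nor a mixing rate. Bradley \cite{B92} showed this for sums and Miller \cite{Mil} for periodograms, both under $\rho^*$-mixing. Under the weaker $\rho'$-mixing condition, Tone \cite{Tone} treated vector-valued sums, and Niichel \cite{Nii} treated Fourier transforms at several merging frequencies. For regular stationary sequences, Peligrad and Wu \cite{PW} obtained a CLT at almost every frequency. These results assert weak convergence without a rate, so they do not describe the distribution on any prescribed scale that shrinks with the sample size.

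Such scales are the subject of local limit theorems, which for independent summands go back to Gnedenko, Prokhorov and Stone. The closest published results for dependent variables use additional structure. They concern Markov chains \cite{DS,MPP}, Gibbs fields \cite{DT,CCT}, or locally dependent sums with a conditional smoothness property \cite{Rol}. For Fourier sums of \emph{independent} variables, Konyagin and Schlag \cite{KS} found that much finer scales can be reached at frequencies away from the rationals, and Cook and Nguyen \cite{CN} reached every polynomial scale.

The present paper obtains total variation forms of both phenomena for stationary $\rho'$-mixing fields with finite second moments. Neither a rate nor any form of conditional independence is assumed.

\subsection{The Main Concepts}
For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between real variables in $L^2(\mathcal A)$ and $L^2(\mathcal B)$. By treating real and imaginary parts separately, one has
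\begin{equation}\label{rho}
\|E[H|\mathcal A]-EH\|_2\le\rho(\mathcal A,\mathcal B)\|H\|_2\qquad\text{for complex }H\in L^2(\mathcal B).
\end{equation}
For a field $X=\{X_k:k\in\Z^d\}$, put
\[
\rho'(n):=\sup\rho\big(\sigma(X_k:k_u\in I),\ \sigma(X_k:k_u\in I')\big).
\]
The supremum runs over all coordinates $u$ and all sets $I,I'\subset\Z$, possibly interlaced, with $\dist(I,I')\ge n$. (Using only finite sets of sites gives the same number.) The field is \textbf{$\rho'$-mixing} if $\rho'(n)\to0$. As in \cite{Nii}, \textbf{CCSS} abbreviates ``centered, complex and strictly stationary''. The \textbf{spectral density} $f$ is normalized by $EX_k\overline{X_0}=(2\pi)^{-d}\int e^{ik\cdot\theta}f(\theta)\,d\theta$.

For $v\in\N^d$, the \textbf{box} $\BB(v):=\prod_i\{1,\dots,v_i\}$ has $V:=v_1\cdots v_d$ sites. Throughout, $v=v^{(n)}$ is a sequence with $\min_iv_i\to\infty$, and the index $n$ is usually suppressed. The Fourier transform and the \textbf{periodogram} are
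\[
S_n^{(\lambda)}:=\sum_{k\in\BB(v)}e^{-ik\cdot\lambda}X_k,\qquad I_n^{(\lambda)}:=|S_n^{(\lambda)}|^2/V.
\]
Let $\lambda\in[-\pi,\pi]^d\setminus\{-\pi,0,\pi\}^d$. Sequences $\lambda^{(j,n)}\to\lambda$, $j=1,\dots,m$, in $[-\pi,\pi]^d$ will be called \textbf{separated} if there is a $\beta\in(0,1/2)$ such that, for all large $n$ and all $j\ne j'$,
\begin{equation}\label{sep}
|\lambda_i^{(j,n)}-\lambda_i^{(j',n)}|>v_i^{-1/2+\beta}\quad\text{for at least one }i.
\end{equation}
For $m=1$ this is no restriction. Write $\bS_n\in\C^m=\R^{2m}$ for the vector of Fourier transforms at these $m$ frequencies. Finally, $\tv$ denotes the total variation distance between laws.

\subsection{Motivation and Main Results}
The starting point is the following theorem.

\begin{theorem}[Niichel \cite{Nii}]\label{CLT}
Let $X$ be a $\rho'$-mixing CCSS field with $E|X_0|^2<\infty$, and let $\lambda^{(j,n)}\to\lambda\notin\{-\pi,0,\pi\}^d$ be separated. Then $\bS_n/\sqrt V\Rightarrow N(0,\frac12f(\lambda)\mathrm{Id}_{2m})$.
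\end{theorem}

The factor $\frac12$ is missing from the printed statement in \cite{Nii}, but it is the one obtained in the proof there. Although no rate of convergence is available, the Gaussian approximation turns out to remain valid on extremely small scales.

\begin{theorem}\label{TA}
Assume the hypotheses of Theorem \ref{CLT} and $f(\lambda)>0$. Suppose there is a $\kappa>0$ such that, for each large $n$, some side $N=v_u$ of the box satisfies $N\ge V^\kappa$ and
\begin{equation}\label{minor}
\dist\big(q\lambda_u^{(j,n)}/2\pi,\ \Z\big)\ge N^{\kappa-1}\quad\text{for all $j$ and all integers }1\le q\le N^\kappa.
\end{equation}
Then for every $A>0$ there are random vectors $\mathbf Z_n$ on an enlarged probability space, each with law exactly $N(0,\frac12f(\lambda)\mathrm{Id}_{2m})$, such that
\begin{equation}\label{couple}
P\big(|\bS_n/\sqrt V-\mathbf Z_n|>V^{-A}\big)\to0.
\end{equation}
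\end{theorem}

The longest side always satisfies $N\ge V^{1/d}$. So for a single fixed frequency the arithmetic hypothesis holds, for every sequence of boxes, as soon as each $\lambda_u/2\pi$ is irrational and not a Liouville number. This covers almost every $\lambda$. Among the $N$ Fourier frequencies along a side of length $N$, at most $3N^{2\kappa}$ violate \eqref{minor}. Note that $X_0$ may take only two values.

Without any arithmetic hypothesis, the following holds.

\begin{theorem}\label{TB}
Assume the hypotheses of Theorem \ref{CLT}. Suppose that $X$ is real-valued and that $f$ is positive at all the points $(\pm\lambda_1,\dots,\pm\lambda_d)$. Then the conclusion \eqref{couple} holds for every $0<A<1/2$.
\end{theorem}

For independent random signs and $\lambda=(\pi/2,\dots,\pi/2)$, the transform is a Gaussian integer, and \eqref{couple} fails for every $A>1/2$. Thus the exponent in Theorem \ref{TB} is sharp, and \eqref{minor} cannot be dropped from Theorem \ref{TA}.

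At frequency zero the lattice scale itself is reached, under a necessary and sufficient condition.

\begin{theorem}\label{TC}
Let $X$ be a strictly stationary, $\rho'$-mixing, $\R^r$-valued field with $E|X_0|^2<\infty$. Put $S_v:=\sum_{k\in\BB(v)}X_k$ and $\varphi_v(t):=Ee^{it\cdot S_v}$. Suppose that $\Sigma:=\lim V^{-1}\mathrm{Cov}(S_v)$ is nonsingular, and let $\mathfrak n_v$ be the density of $N(V EX_0,V\Sigma)$. Then the following hold as $\min_iv_i\to\infty$.
\begin{enumerate}[\upshape(i)]
\item On an enlarged probability space there are vectors $G_v$ with density $\mathfrak n_v$ such that $S_v-G_v$ is bounded in probability.
\item Let $Z$ have a density and be independent of $X$. Then $\tv(S_v+Z,\mathfrak n_v)\to0$ if and only if $\varphi_v(t)Ee^{it\cdot Z}\to0$ for every $t\neq0$.
\item If $X_0\in\Z^r$, then
\[
\sum_{x\in\Z^r}|P(S_v=x)-\mathfrak n_v(x)|\to0
\]
if and only if $\varphi_v(t)\to0$ for every $t\notin2\pi\Z^r$.
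\end{enumerate}
\end{theorem}

An easily checked sufficient condition is given in \S\ref{S4}. Unlike the Markov and Gibbs results cited above, Theorem \ref{TC} is stated in total variation, and no pointwise asymptotics are claimed. Nor is any rate claimed for the probability in \eqref{couple}.

The proofs have two parts. Section \ref{S2} shows that the sum over a slab has a small characteristic function even when everything outside the slab is known. This uses differencing in the manner of van der Corput; finite differences also play a role in the independent case \cite{CN}. Without a mixing rate, the resulting bound is only a small constant. Section \ref{S3} turns that constant into a power saving by sliding the box along one side. A box is compared with a single translate in \cite[\S2.2]{Nii}, whereas here $N/2$ translates are averaged. The principle that averaging a function along an irregular path smooths it is familiar from Davie \cite{Dav} and from Catellier and Gubinelli \cite{CG}.

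\subsection{Important Results}
Besides Theorem \ref{CLT} and the Riesz--Thorin theorem, the following facts will be used.

\begin{theorem}\label{tools}
Let $X$ be a centered $\rho'$-mixing field.
\begin{enumerate}[\upshape(i)]
\item {\upshape(\cite[Theorem 29.30]{B07})} If $X$ is scalar, not necessarily stationary, and $p\ge2$, then every finite sum satisfies
\[
E\Big|\sum X_k\Big|^p\le C\Big[\sum E|X_k|^p+\Big(\sum E|X_k|^2\Big)^{p/2}\Big].
\]
Here $C$ depends only on $d$, $p$ and a bound for the sequence $\rho'(\cdot)$.
\item {\upshape(\cite[Theorem 28.21]{B07})} If $X$ is weakly stationary, it has a continuous spectral density. By polarization, the same holds for the spectral density matrix of a vector field.
\item {\upshape(\cite[Theorem 3.2]{Tone})} If $X$ is strictly stationary, $\R^r$-valued and square integrable, then the limit $\Sigma$ of Theorem \ref{TC} exists, and $S_v/\sqrt V\Rightarrow N(0,\Sigma)$. By Fej\'er's theorem, $\Sigma=f(0)$.
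\end{enumerate}
\end{theorem}

\begin{theorem}[Burkholder \cite{Bur}]\label{burk}
For $p\ge2$, martingale differences $d_j$ satisfy $\|\sum d_j\|_p\le C_p(\sum\|d_j\|_p^2)^{1/2}$.
\end{theorem}

\begin{lemma}[Tur\'an, Nazarov \cite{Naz}]\label{turan}
For each arc $U\subset\T$ and each $s$, there is a $C$ such that $\int_\T|P|^2\le C\int_U|P|^2$ for every trigonometric polynomial $P$ with at most $s$ terms.
\end{lemma}

Nazarov's inequality reads $\sup_\T|P|\le(C/|E|)^{s-1}\sup_E|P|$ for measurable $E$. The form above follows by letting $E$ be the part of $U$ on which $|P|^2$ is at most twice its mean over $U$.

\section{Preliminary Groundwork}\label{S2}
The aim of this section is Proposition \ref{NR}, a bound for conditional characteristic functions over a wide range of arguments.

\subsection{A Common Setting}
In Theorem \ref{TC}, subtract the mean and fix an arbitrary sequence of boxes. Let $N$ be the side named in Theorem \ref{TA}, or the longest side in the other two theorems. After splitting into at most $d$ subsequences and permuting coordinates, $N=v_1$. Decreasing $\kappa$ weakens \eqref{minor}. So in all three cases one may fix a $\kappa\in(0,1/2)$ with $N\ge V^\kappa$, taking $\kappa\le\beta$ in Theorems \ref{TA} and \ref{TB}, and $\kappa=1/(3d)$ in Theorem \ref{TC}. Put
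\[
\Lambda:=V/N,\qquad \ell_*:=N^{1-\kappa/2}.
\]

For a finite interval $I\subset\Z$, define $S(I)\in\R^D$ in the same way as $\bS_n$ or $S_v$, but with summation over the \textbf{slab} $I\times\prod_{i\ge2}[1,v_i]$. Here $D=2m$ or $D=r$. Write $S_n:=S([1,N])$. In every case $S_n/\sqrt V\Rightarrow N(0,\Sigma)$ for a nonsingular $\Sigma$.

In Theorems \ref{TA} and \ref{TB}, let $O$ be the orthogonal map of $\C^m$ which multiplies the $j$th coordinate by $\exp(-i\lambda_1^{(j,n)})$. In Theorem \ref{TC}, let $O$ be the identity. By stationarity, $S(I+u)$ has the law of $O^uS(I)$.

\subsection{Conditional Characteristic Functions}
Regard $X$ as $\R^r$-valued, with $\C=\R^2$. For a finitely supported $a:\Z^d\to\R^r$, let $X(a):=\sum_k a(k)\cdot X_k$, let $\|a\|$ be the $\ell^2$ norm, and let $a|_I$ be the restriction of $a$ to $\{k:k_1\in I\}$. Theorem \ref{tools}(i) gives $\|X(a)\|_2\le C\|a\|$. Define
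\[
\mathcal T_I:=\sigma(X_k:k_1\notin I),\qquad \delta_I(a):=\big\|E[e^{iX(a)}|\mathcal T_I]\big\|_2 .
\]

\begin{lemma}\label{basic}
\begin{enumerate}[\upshape(i)]
\item $\delta_I(a)=\delta_I(a|_I)$, and $\delta_I(a)\le\delta_{I'}(a)$ whenever $I'\subset I$.
\item If the $\nu$-neighborhood $I'$ of an interval $I_0$ is contained in $I$, then
\[
\delta_I(a)\le|Ee^{iX(a|_{I_0})}|+\rho'(\nu)+C\big\|a|_{I'\setminus I_0}\big\|.
\]
\item If $\delta_I(a_i)\ge\delta$ for $i=1,\dots,J$, then
\[
\delta^4\le\frac1J+\max_{i\ne l}\delta_I(a_i-a_l).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Unimodular $\mathcal T_I$-measurable factors do not affect $\delta_I$, and $\mathcal T_I\subset\mathcal T_{I'}$. This gives (i). For (ii), pass to $I'$, use $|e^{ix}-1|\le|x|$ to discard $a|_{I'\setminus I_0}$, and apply \eqref{rho}.

For (iii), put $c_i:=E[e^{iX(a_i)}|\mathcal T_I]$, so that $|c_i|\le1$. Then
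\[
(J\delta^2)^2\le\Big|E\sum_i\overline{c_i}e^{iX(a_i)}\Big|^2\le E\Big|\sum_i\overline{c_i}e^{iX(a_i)}\Big|^2\le\sum_{i,l}\delta_I(a_i-a_l).
\]
The last step expands the square and conditions each term on $\mathcal T_I$.
\end{proof}

For $t\in\R^D$, let $a_{t,I}$ be the coefficient array for which $X(a_{t,I})=t\cdot S(I)$. It is linear in $t$. Write
\[
\delta_I(t):=\delta_I(a_{t,I}),\qquad \Delta(\ell,t):=\sup_{|I|\ge\ell}\delta_I(t).
\]
Stationarity gives
\begin{equation}\label{rot}
\delta_{I+u}(t)=\delta_I(O^{-u}t).
\end{equation}

\begin{proposition}\label{NR}
Let $\epsilon,A,\eta>0$. There is a $b<\infty$ such that, for all large $n$,
\[
\Delta(\ell,t)\le\epsilon\quad\text{whenever}\quad\ell\ge\ell_*\quad\text{and}\quad b/\sqrt{\Lambda\ell}\le|t|\le t_n.
\]
Here $t_n=8V^A$ in the setting of Theorem \ref{TA}, and $t_n=8V^{-\eta}$ in that of Theorem \ref{TB}. In the setting of Theorem \ref{TC}, $t_n=t_0$ is a positive constant depending only on $X$ and $\epsilon$.
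\end{proposition}

The first case is proved in \S\ref{along} and the other two in \S\ref{across}.

\subsection{Differencing Along the Side}\label{along}
Assume the hypotheses of Theorem \ref{TA}, and put $t_*:=N^{\kappa/2}/\sqrt V$.

\medskip\noindent\textbf{Step 1: small arguments.} The claim is that, for a suitable $b\ge2$ and all large $n$,
\begin{equation}\label{window}
\Delta(\ell,t)\le\epsilon\quad\text{whenever}\quad b/\sqrt{\Lambda\ell}\le|t|\le t_*.
\end{equation}
Fix $\nu$ with $\rho'(\nu)\le\epsilon/3$, and let $\ell_1:=\lceil b^2/(2\Lambda|t|^2)\rceil$. Then $\ell_1\ge N^{1-\kappa}\ge N^{1-\beta}$, and $\ell_1+2\nu\le\ell$ for large $n$.

Since $\ell_1^{-1/2+\beta/2}\le N^{-1/2+\beta}$, the frequencies remain separated, with $\beta/2$ in place of $\beta$, for the box with sides $\ell_1,v_2,\dots,v_d$. Theorem \ref{CLT} applies to every sequence of such boxes, and characteristic functions converge uniformly on bounded sets. Moreover $b^2/2\le\Lambda\ell_1|t|^2\le b^2/2+1$, and translating an interval only rotates $t$. Hence
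\[
|Ee^{it\cdot S(I_0)}|\le e^{-f(\lambda)b^2/8}+o(1),
\]
uniformly over these $t$ and all intervals $I_0$ of length $\ell_1$. The last term in Lemma \ref{basic}(ii) is at most $C\sqrt{\nu\Lambda}\,t_*\to0$. So \eqref{window} holds once $b$ is large.

\medskip\noindent\textbf{Step 2: rotations which are close, but not too close.} Let $Q:=\lceil N^{1-\kappa}\rceil$ and $\kappa':=\kappa/(9m)$. For each fixed $J$ and all large $n$, there are integers $u_1,\dots,u_J\in[1,Q]$ such that
\begin{equation}\label{contract}
N^{-\kappa/5}|t|\le|(O^{-u_i}-O^{-u_l})t|\le N^{-\kappa'}|t|\qquad(i\neq l,\ t\in\C^m).
\end{equation}

To see this, put $\alpha_j:=\lambda_1^{(j,n)}/2\pi$. For each $j$, Dirichlet's theorem gives a reduced fraction $c/q$ with $q\le Q$ and $|q\alpha_j-c|<1/Q$. By \eqref{minor}, $q>N^\kappa$. Modulo $1$, any $q$ consecutive multiples of $\alpha_j$ are obtained by moving each of $q$ equally spaced points by at most $1/q$. So an arc of length $y\ge N^{-\kappa}$ contains at most $qy+3\le4qy$ of them. It therefore contains $u\alpha_j$ for at most $8Qy$ values $u\in[1,Q]$.

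Now cut $(\R/\Z)^m$ into $R^m$ equal cubes, where $R:=\lfloor N^{\kappa/(8m)}\rfloor$. Some cube contains $(u\alpha_1,\dots,u\alpha_m)$ for at least $QN^{-\kappa/8}$ values $u\in[1,Q]$. Choose $u_1,u_2,\dots$ from these values. After each choice, discard all $u$ for which $\dist((u-u_i)\alpha_j,\Z)<N^{-\kappa/5}$ for some $j$. Each choice discards at most $16mQN^{-\kappa/5}$ values, so $J$ choices are possible for large $n$. For $i\ne l$, all the numbers $\dist((u_i-u_l)\alpha_j,\Z)$ lie in $[N^{-\kappa/5},1/R]$. This gives \eqref{contract}.

\medskip\noindent\textbf{Step 3: induction on the size of $t$.} For $h=0,1,2,\dots$, let
\[
\epsilon_h(n):=\sup\big\{\Delta(\ell_*/2+hQ,\,t):\ N^{-\kappa/5}t_*\le|t|\le N^{h\kappa'}t_*\big\}.
\]
Since $b/\sqrt{\Lambda\ell_*/2}=\sqrt2\,bN^{-\kappa/4}t_*$, Step 1 shows that $\epsilon_0(n)\to0$.

Let $h\ge1$, let $|I|\ge\ell_*/2+hQ$, and let $t$ lie in the range that defines $\epsilon_h$. If $|t|\le t_*$, then $\delta_I(t)\le\epsilon_{h-1}$. Otherwise, let $I'$ be $I$ without its last $Q$ points. Then $I'+u_i\subset I$, so Lemma \ref{basic}(i) and \eqref{rot} give $\delta_{I'}(O^{-u_i}t)\ge\delta_I(t)$ for each $i$. By \eqref{contract}, the differences of the vectors $O^{-u_i}t$ lie in the range that defines $\epsilon_{h-1}$. With Lemma \ref{basic}(iii), the two cases give
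\[
\epsilon_h(n)^4\le1/J+\epsilon_{h-1}(n)\quad\text{for large }n.
\]
As $J$ is arbitrary, $\epsilon_h(n)\to0$ for every fixed $h$.

Because $N\ge V^\kappa$ and $t_*\ge V^{-1/2}$, some fixed $h$ satisfies $N^{h\kappa'}t_*\ge8V^A$ for large $n$. Also $hQ\le\ell_*/2$ for large $n$. Together with \eqref{window}, this proves the first case of Proposition \ref{NR}.\qed

\subsection{Differencing Across the Side}\label{across}
Now assume the hypotheses of Theorem \ref{TB} or \ref{TC}, with $\lambda:=0$ in the latter. The rotations may be of no use here, so the slab will be shifted in the other $d-1$ directions instead.

Choose $c_0>0$ so small that the spectral density matrix is uniformly positive definite on $U_1\times\dots\times U_d$, where $U_i\subset\T$ is the $2c_0$-neighborhood of $\{\pm\lambda_i\}$. Let $\mathcal A_s(I)$ be the class of $\R^r$-valued arrays which are sums of at most $s$ terms of the form
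\[
c\,e^{ik\cdot\mu}\,1_{I\times B}(k).
\]
Here $c\in\C^r$, $B\subset\Z^{d-1}$ is a product of finite intervals, and each $\mu_i$ is within $c_0$ of $\{\pm\lambda_i\}$. For such an array put $[a]:=\|a\|/\sqrt{|I|}$.

\begin{lemma}\label{class}
There are constants $c_1,c_2\in(0,1)$ and $C_1$, depending on $s$ but not on $I$, such that every $a\in\mathcal A_s(I)$ satisfies the following.
\begin{enumerate}[\upshape(i)]
\item $\|a|_{\{l\}}\|\le C_1[a]$ for all $l\in I$.
\item If $c_1\le\|a\|\le2c_1$, then $|Ee^{iX(a)}|\le1-c_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a_l$ be the slice $a(l,\cdot)$. On $I$, the map $l\mapsto a_l$ is a sum of at most $s$ unimodular exponentials with vector coefficients. Along any arithmetic progression it therefore satisfies a linear recurrence of order $s$ whose characteristic roots are unimodular. Hence
\[
\|a_l\|\le2^s\max_{1\le i\le s}\|a_{l+iu}\|\quad\text{whenever }l,\ l+su\in I.
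\]
At least $\lfloor(|I|-1)/2s\rfloor$ nonzero values of $u$ are admissible. Square and sum over them. (When $|I|\le2s$ the claim is trivial.)

(ii) Let $\hat a(\theta):=\sum_k a(k)e^{-ik\cdot\theta}$, and fix all variables except $\theta_i$. Let $P(\theta_i)$ be the product of the factors $1-e^{i(\mu_i-\theta_i)}$, one for each term of $a$. Summing geometric series shows that $P\hat a$ is a trigonometric polynomial in $\theta_i$ with at most $2s^2$ terms. Furthermore $|P|\le2^s$, and $|P|$ is bounded below off $U_i$. So Lemma \ref{turan} gives
\[
\int_{\T\setminus U_i}|\hat a|^2d\theta_i\le C\int_\T|P\hat a|^2d\theta_i\le C'\int_{U_i}|\hat a|^2d\theta_i .
\]
Apply this in each coordinate in turn. A fixed fraction of $\int|\hat a|^2$ then comes from $U_1\times\dots\times U_d$, and so $EX(a)^2\ge c\|a\|^2$ with $c=c(s)>0$.

Next, split $X_k$ into a bounded centered part and a remainder which is small in $L^2$. Apply Theorem \ref{tools}(i) to the two parts, with $p=4$ and $p=2$ respectively. This shows that the variables $X(a)^2/\|a\|^2$, $a\ne0$, are uniformly integrable. Hence
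\[
Ee^{iX(a)}=1-\tfrac12EX(a)^2+o(\|a\|^2)
\]
uniformly as $\|a\|\to0$, and (ii) follows for small $c_1$.
\end{proof}

Let $(\tau^ja)(k):=a(k-j)$, and call $j\in\Z^d$ \textbf{transversal} if $j\neq0$ and $j_1=0$. Transversal shifts preserve $\mathcal A_s(I)$ and, by stationarity, $\delta_I$. The next lemma allows $[a]$ to be arbitrarily large, provided that some finite difference of $a$ is small.

\begin{lemma}\label{diff}
Given $s\ge1$, $h\ge0$ and $\epsilon\in(0,1)$, there are $\theta>0$ and $b<\infty$ with the following property. Suppose that $a\in\mathcal A_s(I)$, $|I|\ge b$, $\|a\|\ge b$, and
\[
\big[(1-\tau^{j_1})\cdots(1-\tau^{j_h})a\big]\le\theta
\]
for some transversal vectors $j_1,\dots,j_h$. Then $\delta_I(a)\le\epsilon$.
\end{lemma}

\begin{proof}
First let $h=0$, so that $[a]\le\theta$. Choose $J$ with $(1-c_2)^J\le\epsilon/3$, then $\nu$ with $J\rho'(\nu)\le\epsilon/3$, and require $C_1\theta\le c_1$. Go through $I$ from left to right. Skip $\nu$ points, and then form a block by taking points until the restriction of $a$ to them first has norm at least $c_1$. By Lemma \ref{class}(i), that norm is at most $2c_1$. Do this $J$ times, and then skip $\nu$ more points. There is enough room if $b^2>4J+(J+1)\nu$.

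Apply Lemma \ref{basic}(ii), discard the skipped points between the blocks, and factor the characteristic function by \eqref{rho}. Lemma \ref{class}(ii) applies to each block, and so
\[
\delta_I(a)\le(1-c_2)^J+J\rho'(\nu)+C(J+1)\nu\, C_1\theta .
\]
This is at most $\epsilon$ when $\theta$ is small.

Now let $h\ge1$. Let $\theta',b'$ be the constants for $(2s,h-1,\epsilon^4/2)$. Put $J:=\lceil2/\epsilon^4\rceil$ and $\theta:=\theta'/(4J)$, and require $b\ge b'$. Write $j:=j_h$ and
\[
a':=(1-\tau^{j_1})\cdots(1-\tau^{j_{h-1}})a.
\]
If $[a']\le\theta'$, the induction hypothesis applies to $a$ itself. So suppose that $[a']>\theta'$.

The numbers $[a'-\tau^{uj}a']$, $u=0,1,2,\dots$, start at $0$ and change by at most $\theta$ at each step. Since $a'$ has finite support, they eventually equal $\sqrt2\,[a']>\theta'$. Hence there are $u_1,\dots,u_J$ with
\[
(2i-2)\theta\le[a'-\tau^{u_ij}a']\le(2i-1)\theta .
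\]
By the triangle inequality,
\[
\theta\le[(\tau^{u_ij}-\tau^{u_lj})a']\le\theta'\qquad(i\ne l).
\]
Put $a_{il}:=(\tau^{u_ij}-\tau^{u_lj})a\in\mathcal A_{2s}(I)$. The upper bound says that an $(h-1)$-fold difference of $a_{il}$ has size at most $\theta'$. The lower bound gives $\|a_{il}\|\ge2^{1-h}\theta\sqrt{|I|}$, which is at least $b'$ if $b$ is large. By induction, $\delta_I(a_{il})\le\epsilon^4/2$. Lemma \ref{basic}(iii), applied to the arrays $\tau^{u_ij}a$, now gives $\delta_I(a)^4\le\epsilon^4$.
\end{proof}

\noindent\textbf{Proof of the remaining cases of Proposition \ref{NR}.}
Let $|I|\ge\ell\ge\ell_*$, and let $e_i$ be the coordinate vectors.

In the setting of Theorem \ref{TC}, $a_{t,I}$ equals $t$ on the slab, so $\|a_{t,I}\|=|t|\sqrt{\Lambda|I|}$. The difference $\prod_{i\ge2}(1-\tau^{e_i})a_{t,I}$ equals $\pm t$ on $2^{d-1}$ segments of length $|I|$ and vanishes elsewhere. Its size $[\,\cdot\,]$ is $2^{(d-1)/2}|t|$, which is at most $\theta$ if $|t|\le t_0:=2^{-d}\theta$. Lemma \ref{diff} applies.

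In the setting of Theorem \ref{TB},
\[
a_{t,I}(k)=\operatorname{Re}\sum_jt_j\exp(ik\cdot\lambda^{(j,n)})
\]
on the slab, so $a_{t,I}\in\mathcal A_{2m}(I)$ for large $n$. The $i$th side of the slab has length at least $\sqrt{v_i}$. By \eqref{sep}, and because $2\lambda\notin2\pi\Z^d$, summing geometric series shows that the $2m$ exponentials with frequencies $\pm\lambda^{(j,n)}$ are asymptotically orthogonal on the slab, uniformly in $I$. So $\|a_{t,I}\|\ge\frac12|t|\sqrt{\Lambda|I|}$ for large $n$.

It remains to find a small difference. Put $R:=\lceil V^{\eta/(md)}\rceil$ and $h_0:=\lceil md/\eta\rceil$. For each $i\ge2$, Dirichlet's simultaneous approximation theorem gives $1\le u_i\le R^m$ with
\[
\dist(u_i\lambda_i^{(j,n)}/2\pi,\Z)\le1/R\quad\text{for all }j.
\]
Apply $(1-\tau^{u_i})^{h_0}$ to the one-dimensional exponential of frequency $\pm\lambda_i^{(j,n)}$ restricted to $[1,v_i]$. The result is at most $2^{h_0}$ in modulus at the at most $2h_0u_i$ points affected by the endpoints. It is at most $(2\pi/R)^{h_0}$ on the rest of $[1,v_i]$, and it vanishes elsewhere. Its squared $\ell^2$ norm is therefore at most $CR^m$. Each term of $a_{t,I}$ is a tensor product, so for $|t|\le8V^{-\eta}$,
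\[
\Big[\prod_{i\ge2}(1-\tau^{u_ie_i})^{h_0}a_{t,I}\Big]\le C|t|R^{m(d-1)/2}\le CV^{-\eta/2}\to0 .
\]
Lemma \ref{diff} applies with the fixed value $h=(d-1)h_0$.\qed

\section{The Main Local Limit Theorems}\label{S3}
The proofs of Theorems \ref{TA}--\ref{TC} share two reductions. The first gives a power saving for test functions on whose spectrum $\Delta$ is small. The second reduces convergence in total variation to the construction of a partition of unity. The Fourier transform on $\R^D$ is $\hat g(t)=\int e^{-it\cdot x}g(x)\,dx$, and $p'$ is the exponent conjugate to $p$.

\subsection{Reduction I: Sliding the Box}
In a Bernstein blocking argument the sum over a gap is thrown away. At the scales considered here it cannot be, and the following inequality allows it to be kept.

\begin{lemma}\label{three}
Let $F\in L^2(\mathcal A)$ and $H\in L^2(\mathcal B)$. Let $K$ be any random variable with $|K|\le1$ and $\|K\|_2\le\epsilon$. Then
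\[
E|FHK|\le\big(2\rho(\mathcal A,\mathcal B)+3\epsilon^{1/3}\big)\|F\|_2\|H\|_2 .
\]
\end{lemma}

\begin{proof}
Assume $\|F\|_2=\|H\|_2=1$, and put $y:=\epsilon^{-1/3}$. The event $\{|F|\le y,\ |H|\le y\}$ contributes at most $y^2\epsilon=\epsilon^{1/3}$. By \eqref{rho},
\[
E\big[|F|1_{\{|F|>y\}}|H|\big]\le E\big[|F|1_{\{|F|>y\}}\big]E|H|+\rho(\mathcal A,\mathcal B)\le\epsilon^{1/3}+\rho(\mathcal A,\mathcal B).
\]
The event $\{|H|>y\}$ is treated in the same way.
\end{proof}

\begin{lemma}\label{slide}
Given $p\ge2$ and $C_0\ge1$, there are $\epsilon\in(0,1)$ and $C<\infty$ such that the following holds for all large $n$. Let $\ell\ge\ell_*$. Let $\omega$ be a Schwartz function on $\R^D$ with $\omega\circ O=\omega$ and $\|\omega\|_1\le C_0$, and suppose that $\Delta(\ell,t)\le\epsilon$ on the support of $\hat\omega$. Then every $g\in L^1\cap L^\infty$ with $g=\omega*g$ satisfies
\[
|Eg(S_n)|\le C(\ell/N)^{1/4}\|\omega\|_{p'}\|g\|_p .
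\]
\end{lemma}

\begin{proof}
One may assume that $\ell$ is an integer. Put $g_k(x):=g(O^{-k}x)$ and
\[
U_k:=S((N,N+k])-S((0,k]).
\]
Then $S_n+U_k=S((k,k+N])$ has the law of $O^kS_n$, and so
\begin{equation}\label{stat}
Eg(S_n)=Eg_k(S_n+U_k)\quad\text{for every }k\ge1.
\end{equation}
For a random function $H(x)$, write $\tn{H}:=(E\int|H(x)|^pdx)^{1/p}$. This norm is unchanged by random translations of $x$. Define
\[
A_I(x):=\sum_{k\in I}g_k(x+U_k),\qquad \Phi(K):=\max\tn{A_I},
\]
where the maximum is over intervals $I\subset[1,N/2]$ with $|I|\le K$. Trivially $\Phi(K)\le K\|g\|_p$. The goal is to show that
\begin{equation}\label{growth}
\Phi(K)\le C\ell^{1/4}K^{3/4}\|g\|_p .
\end{equation}
This will suffice. Indeed, $A_I=\omega*A_I$, so $\sup_x|A_I(x)|\le\|\omega\|_{p'}\|A_I\|_{L^p(dx)}$. With $K=\lfloor N/2\rfloor$, \eqref{stat} then gives
\[
|Eg(S_n)|=K^{-1}|EA_{[1,K]}(S_n)|\le K^{-1}\|\omega\|_{p'}\Phi(K).
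\]
Because of the supremum over $x$, no independence between $S_n$ and the $U_k$ is needed.

\medskip\noindent\textbf{The blocks.} Fix an integer $q\ge2$ with $2C_p\sqrt q+1\le q^{3/4}$, where $C_p$ is the constant of Theorem \ref{burk}. Fix $\epsilon\in(0,1)$ with $C_0(5\epsilon^{1/3})^{2/p}\le1/q$. Take $n$ so large that $\rho'(\ell)\le\epsilon$ for all $\ell\ge\ell_*$.

Let $K\ge\ell$ and $|I|\le qK$. Cut $I$ into at most $q$ consecutive pieces $(s_{j-1},s_j]$ of length at most $K$. Remove the first $\ell$ points of each piece, and call what remains $B_j$. The removed points contribute at most $q\ell\|g\|_p$ to $\tn{A_I}$. For $B\subset[1,N/2]$ put
\[
\mathcal F(B):=\sigma\big(X_k:k_1\in B\cup(B+N)\big),\qquad\mathcal G_j:=\mathcal F([1,s_j]).
\]
Each $A_{B_j}(x)$ is $\mathcal G_j$-measurable. The key claim is that
\begin{equation}\label{mart}
\tn{E[A_{B_j}|\mathcal G_{j-1}]}\le q^{-1}\tn{A_{B_j}}.
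\end{equation}

\noindent\textbf{Proof of \eqref{mart}.} Assume $B_j\neq\emptyset$, so that $\ell<N/2$. Put $s:=s_{j-1}$, let $\Gamma:=(s,s+\ell]$ be the gap, and let
\[
G:=U_{s+\ell}-U_s=S(\Gamma+N)-S(\Gamma).
\]
The sets of first coordinates which define $\mathcal G_{j-1}$ and $\mathcal F(B_j)$ are interlaced, and they are at distance greater than $\ell$. Hence $\rho(\mathcal G_{j-1},\mathcal F(B_j))\le\epsilon$.

On $\mathcal F(B_j)$-measurable random functions $H$, consider the linear operator
\[
\mathcal KH(x):=E[(\omega*H)(x+G)\,|\,\mathcal G_{j-1}].
\]
Its norm on $L^\infty(dx\otimes P)$ is at most $C_0$. To bound it on $L^2$, take Fourier transforms in $x$:
\[
\widehat{\mathcal KH}(t)=\hat\omega(t)\,E[e^{it\cdot G}\hat H(t)\,|\,\mathcal G_{j-1}].
\]
Let $\hat\omega(t)\neq0$ and $F\in L^2(\mathcal G_{j-1})$. The variables $F$, $\hat H(t)$ and $S(\Gamma)$ are all $\mathcal T_{\Gamma+N}$-measurable. So in $E[Fe^{it\cdot G}\hat H(t)]$, the factor $e^{it\cdot S(\Gamma+N)}$ may be replaced by its conditional expectation given $\mathcal T_{\Gamma+N}$. That conditional expectation has $L^2$ norm at most $\Delta(\ell,t)\le\epsilon$. By Lemma \ref{three},
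\[
|E[Fe^{it\cdot G}\hat H(t)]|\le5\epsilon^{1/3}\|F\|_2\|\hat H(t)\|_2 .
\]
Since $|\hat\omega|\le C_0$, duality and Plancherel's theorem show that $\mathcal K$ has norm at most $5C_0\epsilon^{1/3}$ on $L^2(dx\otimes P)$. By the Riesz--Thorin theorem, its norm on $L^p(dx\otimes P)$ is at most $1/q$.

Now take $H(x):=\sum_{k\in B_j}g_k(x+U_k-U_{s+\ell})$. This function is $\mathcal F(B_j)$-measurable, and $H=\omega*H$. Also $\tn{H}=\tn{A_{B_j}}$ and $E[A_{B_j}(x)|\mathcal G_{j-1}]=\mathcal KH(x+U_s)$. This proves \eqref{mart}.

\medskip\noindent\textbf{The recursion.} For each $x$, the variables $A_{B_j}(x)-E[A_{B_j}(x)|\mathcal G_{j-1}]$ are martingale differences. Apply Theorem \ref{burk} for each $x$, integrate using Minkowski's inequality, and add the terms bounded in \eqref{mart}. The result is
\[
\Phi(qK)\le(2C_p\sqrt q+1)\Phi(K)+q\ell\|g\|_p\le q^{3/4}\Phi(K)+q\ell\|g\|_p .
\]
Iteration from $\Phi(\ell)\le\ell\|g\|_p$ gives $\Phi(q^i\ell)\le Cq^{3i/4}\ell\|g\|_p$. Since $\Phi$ is nondecreasing, \eqref{growth} follows for $K\ge\ell$. For $K<\ell$ it is trivial.
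\end{proof}

\subsection{Reduction II: A Partition of Unity}\label{red2}
Let $Y$ be a random vector in $\R^D$ whose characteristic function vanishes for $|t|\ge1$. Put $\Xi:=wY+Z$, where $X,Y,Z$ are independent and the parameters are as follows.
\begin{itemize}
\item For Theorem \ref{TA}: $Z=0$, $w=V^{-A}$ and $A_0:=A$.
\item For Theorem \ref{TB}: $Z=0$, $w=V^\eta$ with $0<\eta<1/2-A$, and $A_0:=0$.
\item For Theorem \ref{TC}: $Z$ is either $0$ or the vector in part (ii), $w>0$ is a constant, and $A_0:=0$.
\end{itemize}
Let $\chi$ and $\varphi_n$ be the characteristic functions of $\Xi$ and $S_n$. Then $\chi$ vanishes for $|t|\ge1/w$, and $\Xi/\sqrt V\to0$ in probability. The aim is to prove
\begin{equation}\label{TV}
\tv\big(S_n+\Xi,\ N(0,V\Sigma)\big)\to0 .
\end{equation}

Put $\gamma:=\kappa^2/(16A_0+8)$ and $p:=D/\gamma$. The constant $C_0$ below will depend only on $D$. Let $\epsilon$ be the number which Lemma \ref{slide} provides for $p$ and $C_0$. For a fixed $T\ge1$, define the integer $l$ by $2^l\le\sqrt V/T<2^{l+1}$.

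\begin{lemma}\label{partition}
Suppose that, for every $T$ and all large $n$, there is a decomposition
\[
1=\Pi+\sum_{j\le l}\sum_z\psi_{j,z}\quad\text{on the set }\{\chi\ne0\}
\]
with the following properties, where $C$ does not depend on $n,T,j$ or $z$.
\begin{enumerate}[\upshape(a)]
\item Only indices $j$ with $2^j\ge V^{-A_0}$ occur, each with at most $C$ values of $z$. Each $\psi_{j,z}$ is the Fourier transform of a function of $L^1$ norm at most $C$.
\item For each $(j,z)$ there is an $O$-invariant Schwartz function $\omega$ such that $\hat\omega=1$ on the support of $\psi_{j,z}$, $\|\omega\|_1\le C_0$, and $\|\omega\|_{p'}\le C2^{-jD/p}$. Moreover $\Delta(\ell_j,\cdot)\le\epsilon$ on the support of $\hat\omega$, for some $\ell_j\in[\ell_*,\ell_*+C4^j/\Lambda]$.
\item $0\le\Pi\le1$, $\Pi(t)=1$ for $|t|\le T/\sqrt V$, and
\[
V^{D/2}\int_{|t|>CT/\sqrt V}\Pi\,|\chi\varphi_n|\,dt\to0\quad\text{as }n\to\infty.
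\]
\end{enumerate}
Then \eqref{TV} holds.
\end{lemma}

\begin{proof}
Fix $M$. Let $F$ be measurable, with $|F|\le1$ and $F=0$ outside the ball of radius $M\sqrt V$. By tightness, it is enough to show that $EF(S_n+\Xi)$ differs from the corresponding Gaussian expectation by $o(1)$, uniformly in $F$.

Put $F_1(x):=EF(x+\Xi)$, so that $\hat F_1=\hat F\chi$. Then $|\hat F|\le CV^{D/2}$ and $\|F_1\|_p\le CV^{D/(2p)}$. Define $g_{j,z}$ by $\hat g_{j,z}=\psi_{j,z}\hat F_1$, and put $x_j:=2^j/\sqrt V$. By (a), $V^{-A_0-1/2}\le x_j\le1$. Hence
\[
\ell_j/N\le V^{-\kappa^2/2}+Cx_j^2\le Cx_j^{8\gamma},\qquad\|\omega\|_{p'}\|g_{j,z}\|_p\le Cx_j^{-D/p}=Cx_j^{-\gamma}.
\]
Lemma \ref{slide} gives $|Eg_{j,z}(S_n)|\le Cx_j^\gamma$. These bounds add up to at most $CT^{-\gamma}$.

What remains of $EF_1(S_n)$ is $(2\pi)^{-D}\int\hat F\,\Pi\chi\varphi_n\,dt$. The Gaussian expectation of $F$ is $(2\pi)^{-D}\int\hat F(t)e^{-Vt\cdot\Sigma t/2}dt$. Substitute $t=y/\sqrt V$. By the CLT, $(\chi\varphi_n)(y/\sqrt V)\to e^{-y\cdot\Sigma y/2}$ uniformly on bounded sets. So, by (c), the two integrals differ by at most
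\[
o(1)+C\int_{|y|>T}e^{-y\cdot\Sigma y/2}dy .
\]
Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\subsection{Proof of Theorems \ref{TA} and \ref{TB}}
Let $\zeta:\R^D\to[0,1]$ be smooth and radial, with $\zeta=1$ for $|t|\le1$ and $\zeta=0$ for $|t|\ge2$. Put
\[
\Pi(t):=\zeta(2^lt),\qquad\psi_j(t):=\zeta(2^{j-1}t)-\zeta(2^jt)\quad(j\le l).
\]
The function $\psi_j$ is supported in $2^{-j}\le|t|\le2^{2-j}$, so only those $j$ with $2^j\ge w$ are needed on $\{\chi\ne0\}$. Properties (a) and (c) are then clear.

For (b), let $\hat\omega(t):=\hat\omega_0(2^jt)$. Here $\hat\omega_0$ is a fixed smooth radial function which equals $1$ on $1\le|t|\le4$ and is supported in $1/2\le|t|\le8$. Take $C_0:=\|\omega_0\|_1$. Let $b$ be given by Proposition \ref{NR}, and put $\ell_j:=\max(\ell_*,4^{j+1}b^2/\Lambda)$. On the support of $\hat\omega$,
\[
b/\sqrt{\Lambda\ell_j}\le|t|\le8/w=t_n ,
\]
so $\Delta(\ell_j,t)\le\epsilon$ there. Thus (b) holds, and \eqref{TV} follows.

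By maximal coupling there are vectors $\mathbf Z_n$ with law $N(0,\Sigma)$ such that
\[
P(S_n+wY\ne\sqrt V\,\mathbf Z_n)\to0.
\]
In both theorems $w/\sqrt V=o(V^{-A})$, and so \eqref{couple} holds.\qed

\subsection{Proof of Theorem \ref{TC}}
Here $O$ is the identity. Proposition \ref{NR} reaches only $|t|\le t_0$, and beyond this range $\Delta$ may be large. It will be shown that this happens on only a bounded number of small balls. The next lemma takes care of those balls.

\begin{lemma}\label{unif}
If $\varphi_v(t)\to0$ as $\min_iv_i\to\infty$ for every $t$ in a compact set, then the convergence is uniform on that set.
\end{lemma}

\begin{proof}
Fix $K<\min_iv_i$. For $k\in[1,K]^d$, put $G(k):=\exp(it\cdot\sum_{y\in\BB(v)+k}X_y)$. The average of $G$ over $k$ has expectation $\varphi_v(t)$. Apply the Cauchy--Schwarz inequality to this average once in each coordinate (the Gowers box inequality), and then apply Jensen's inequality. This gives
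\[
|\varphi_v(t)|^{2^d}\le K^{-2d}\sum_{k,k'\in[1,K]^d}\Big|E\exp\Big(it\cdot\sum_yc_{k,k'}(y)X_y\Big)\Big|,
\]
where $c_{k,k'}(y):=\prod_i\big(1_{(k_i,k_i+v_i]}-1_{(k'_i,k'_i+v_i]}\big)(y_i)$.

The $i$th factor equals $\pm(1_{J_i}-1_{J_i+v_i})$ for an interval $J_i\subset[1,K]$ of length $|k_i-k_i'|$. So $c_{k,k'}$ is a signed sum of the indicators of $2^d$ congruent boxes. Factoring by \eqref{rho}, one coordinate at a time, yields
\[
|\varphi_v(t)|^{2^d}\le\Psi_K(t)+2^d\rho'(\min_iv_i-K),\qquad
\Psi_K(t):=K^{-2d}\sum_{k,k'}|\varphi_{(|k_i-k'_i|)_i}(t)|,
\]
where $\varphi=1$ for an empty box. Each $\Psi_K$ is continuous, and $\Psi_K\to0$ pointwise on the compact set. Given $\delta>0$, finitely many of the open sets $\{\Psi_K<\delta\}$ therefore cover it. This proves the lemma.
\end{proof}

\noindent\textbf{The exceptional set.} Let $b$ and $t_0$ be given by Proposition \ref{NR}, with $\epsilon^4/2$ in place of $\epsilon$. For $0\le j\le l$, put
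\[
\ell_j:=\max(\ell_*,4^j/\Lambda),\qquad\mathcal R_j:=\{t:\Delta(\ell_j,t)>\epsilon\}.
\]
Then $0\in\mathcal R_j$, while $\mathcal R_j$ has no point with $b2^{-j}\le|t|\le t_0$.

By \eqref{rot} and Lemma \ref{basic}(i), $\Delta(\ell_j,\cdot)=\delta_I(\cdot)$ for the single interval $I=[1,\lceil\ell_j\rceil]$. Suppose that $J$ points of $\mathcal R_j$ have all their mutual distances in $[b2^{-j},t_0]$. Lemma \ref{basic}(iii) gives $\epsilon^4\le1/J+\epsilon^4/2$, that is, $J\le2/\epsilon^4$. Now take a maximal $b2^{-j}$-separated subset of $\mathcal R_j$ within a ball of diameter $t_0$. It follows that the part of $\mathcal R_j$ in any fixed bounded set is covered by at most $C$ balls of radius $b2^{-j}$, where $C$ is independent of $j$ and $n$.

\medskip\noindent\textbf{The partition.} Put $c:=\sqrt D$. Let $\zeta\ge0$ be smooth and supported in $|t|\le c$, with $\sum_{z\in\Z^D}\zeta(t-z)=1$. Put $\zeta_{j,z}(t):=\zeta(2^jt-z)$. Call $(j,z)$ \emph{bad} if the ball $|2^jt-z|\le2c$ meets $\mathcal R_j$, and \emph{good} otherwise. Define
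\[
\zeta_j:=\sum_{z:\,(j,z)\text{ bad}}\zeta_{j,z},\qquad\Pi:=\zeta_0\zeta_1\cdots\zeta_l,\qquad\psi_{j,z}:=\zeta_0\cdots\zeta_{j-1}\,\zeta_{j,z}\quad\text{for good }(j,z).
\]
Telescoping gives $1=\Pi+\sum_{j=0}^l\sum_z\psi_{j,z}$. Keep only the terms which do not vanish identically on $|t|\le1/w$.

On that ball, $\zeta_{j-1}$ is supported in a bounded number of balls of radius $c2^{1-j}$. So a bounded number of terms is kept for each $j\ge1$, and the same is clearly true for $j=0$. Each $\zeta_i$ takes values in $[0,1]$ and has derivatives of order $h$ bounded by $C_h2^{ih}$. By Leibniz's rule, the derivatives of order $h$ of $\psi_{j,z}$ are bounded by $C_h'(\sum_{i\le j}2^i)^h\le C''_h2^{jh}$. Since $\psi_{j,z}$ is supported in a ball of radius $c2^{-j}$, rescaling shows that its inverse Fourier transform has bounded $L^1$ norm. This proves (a).

For (b), take $\hat\omega(t):=\hat\omega_0(2^jt-z)$, where $\hat\omega_0$ is a fixed smooth function which equals $1$ on $|t|\le c$ and is supported in $|t|\le2c$. Here $C_0:=\|\omega_0\|_1$ depends only on $D$. The bound on $\Delta$ holds because $(j,z)$ is good.

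As for (c), $0\in\mathcal R_j$ implies $\zeta_j=1$ on $|t|\le2^{-j}$. Hence $\Pi=1$ on $|t|\le T/\sqrt V$. Also $\Pi(t)\ne0$ only within distance $3c2^{-l}$ of $\mathcal R_l$. So, for large $n$, $\Pi$ vanishes on $(b+3c)2^{-l}\le|t|\le t_0/2$. Furthermore, its support within $|t|\le1/w$ has volume at most $CT^DV^{-D/2}$. Consequently (c), and with it \eqref{TV}, holds provided that
\begin{equation}\label{far}
\sup_{|t|\ge t_0/2}|\chi(t)\varphi_n(t)|\to0 .
\end{equation}

\medskip\noindent\textbf{Part (i).} Take $Z=0$ and $w=2/t_0$. Then \eqref{far} is trivial. Maximal coupling in \eqref{TV} gives $S_v+wY=G_v$ with probability tending to one, and $w$ depends only on $X$.

\medskip\noindent\textbf{Part (ii).} If $\tv(S_v+Z,\mathfrak n_v)\to0$, the difference of the characteristic functions tends to zero. This gives necessity.

Conversely, assume the condition and fix any $w>0$. For each $\delta>0$, apply Lemma \ref{unif} to the compact set
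\[
\{t:\ t_0/2\le|t|\le1/w,\ |Ee^{it\cdot Z}|\ge\delta\}.
\]
This gives \eqref{far}, and hence \eqref{TV}. Finally,
\[
\tv(S_v+Z+wY,\ S_v+Z)\le\tv(Z+wY,\ Z).
\]
The right side tends to $0$ with $w$, because $Z$ has a density.

\medskip\noindent\textbf{Part (iii).} Return to the uncentered sums, and let $Z$ be uniform on $[0,1)^r$. The density of $S_v+Z$ at $y$ is $P(S_v=\lfloor y\rfloor)$, and $\int|\mathfrak n_v(y)-\mathfrak n_v(\lfloor y\rfloor)|\,dy\to0$. So the convergence in (iii) is equivalent to that in (ii). The function $Ee^{it\cdot Z}$ vanishes on $2\pi\Z^r\setminus\{0\}$ and has no zero in $[-\pi,\pi]^r$, while $\varphi_v$ is $2\pi\Z^r$-periodic. Thus the two conditions on $\varphi_v$ coincide.\qed

\section{Consequences for Periodograms and Counts}\label{S4}
Theorem \ref{CLT} implies that the periodogram ordinates converge weakly to independent exponential variables \cite[\S4]{Nii}. This can now be localized.

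\begin{corollary}\label{digits}
Assume the hypotheses of Theorem \ref{TA} and let $A>0$, or assume those of Theorem \ref{TB} and let $0<A<1/2$. Let $\xi_1,\dots,\xi_m$ be independent exponential variables with mean $f(\lambda)$. Then
\[
\tv\Big(\big(\lfloor V^AI_n^{(\lambda(j,n))}\rfloor\big)_{j\le m},\ \big(\lfloor V^A\xi_j\rfloor\big)_{j\le m}\Big)\to0 .
\]
\end{corollary}

\begin{proof}
Use \eqref{couple} with an admissible exponent $A'>A$, and let $\xi_j$ be the squared modulus of the $j$th complex coordinate of $\mathbf Z_n$. With probability tending to one,
\[
V^A|I_n^{(\lambda(j,n))}-\xi_j|\le V^{A-A'}(2\sqrt{\xi_j}+1),
\]
and the right side tends to $0$ in probability. By the Riemann--Lebesgue lemma, the fractional part of $V^A\xi_j$ is asymptotically uniform. So the integer parts agree with probability tending to one.
\end{proof}

Thus, in the setting of Theorem \ref{TA} and for any constant $C$, the first $C\log V$ binary digits of the ordinates are asymptotically indistinguishable from those of independent exponential variables.

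The last result gives hypotheses for Theorem \ref{TC} which can be checked at a single site.

\begin{corollary}\label{check}
Assume the hypotheses of Theorem \ref{TC} with $r=1$, and let $\mathcal E:=\sigma(X_k:k\ne0)$.
\begin{enumerate}[\upshape(i)]
\item Suppose that $X_0$ is integer-valued, and that there is no prime $q$ for which $X_0\bmod q$ is almost surely determined by $\mathcal E$. Then $\sum_x|P(S_v=x)-\mathfrak n_v(x)|\to0$.
\item Suppose that the conditional law of $X_0$ given $\mathcal E$ almost surely has a density. Then $\tv(S_v,\mathfrak n_v)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first step is to show that $\varphi_v(t)\to0$ whenever $e^{itX_0}$ is not determined by $\mathcal E$. For finite $B\subset\Z^d$, consider the closed subspace
\[
H_B:=\exp\Big(-it\sum_{k\in B}X_k\Big)\,L^2\big(\sigma(X_k:k\notin B)\big).
\]
These subspaces decrease as $B$ grows, and their intersection is shift-invariant. The projection of the constant $1$ onto the intersection is therefore shift-invariant. Since a $\rho'$-mixing field is ergodic, this projection is a constant. The constant must be $0$, because $1\notin H_{\{0\}}$. So the projection of $1$ onto $H_B$ tends to $0$ as $B\uparrow\Z^d$. Its norm bounds $|\varphi_v(t)|$ when $B$ is a translate of $\BB(v)$, and the first step is complete.

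In (i), if $e^{itX_0}$ were determined by $\mathcal E$ for some $t\notin2\pi\Z$, then so would be $X_0$ modulo some prime. Hence Theorem \ref{TC}(iii) applies.

In (ii), the first step applies to every $t\ne0$. So Theorem \ref{TC}(ii) holds for $Z$ uniform on $[0,h]$, for each $h>0$. Let $p_{\mathcal E}$ be the conditional density of $X_0$, and let $u_h$ be the density of $Z$. Conditioning on all sites but one gives
\[
\tv(S_v+Z,S_v)\le E\|p_{\mathcal E}*u_h-p_{\mathcal E}\|_1 .
\]
The right side does not depend on $v$, and it tends to $0$ with $h$ by dominated convergence.
\end{proof}

\noindent\textbf{Remark:} For a field of zeros and ones, $S_v$ counts the occupied sites in the box. By Corollary \ref{check}(i), this count satisfies the local limit theorem in total variation for every stationary $\rho'$-mixing field with positive limiting variance in which the state of a site is not determined by all the others.

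\end{document}
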